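\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\tilde{\pi}}
\newcommand{\opS}{\mathscr{S}}
\newcommand{\opT}{\mathscr{T}}
\newcommand{\opU}{\mathscr{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\overset{def}{=}}

\title{DR-Trace: Correcting the Convergence Theorem and\\ Proving It with a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem for DR-Trace, the off-policy evaluation scheme of CASA \citep{casa}.
The theorem asserts that state-action values and state values converge jointly to those of the clipped policy $\tp$ of V-Trace.
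As printed it is false, already in a one-state MDP, so we correct it and give a short, self-contained proof of the corrected statement.
The limit is determined by the policy that centers the advantage.
Centering by $\tp$ gives exactly the claimed limit, under the usual ordering of the clipping levels.
Centering by the target policy $\pi$, as CASA does, gives the values of $\pi$ at all clipping levels.
Both cases follow from one recursion with nonnegative coefficients.
\end{abstract}

\section{INTRODUCTION}

Multi-step off-policy evaluation commonly relies on clipped importance weights.
ReTrace \citep{retrace} learns state-action values and converges to those of the target policy $\pi$.
V-Trace \citep{impala} learns state values and converges to those of a clipped policy $\tp$.

DR-Trace \citep{casa} learns both functions from a shared doubly robust error.
The main theorem of that paper (Theorem 4, restated as Theorem E.1) claims convergence to $(Q^{\tp},V^{\tp})$.
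Its argument uses two contraction lemmas, each of which freezes one function and rearranges an infinite series in the other.
It then appeals to the V-Trace proof and joins the lemmas by an induction.
We know of no other proof.

We notice that the two functions need not be treated separately.
After one centered update, the expected doubly robust error no longer depends on the action, and it equals the Bellman residual of $V$.
Thus $Q$ drops out, and one inequality handles what remains.

This paper contributes the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We show that the printed statement is false, so that no proof of it can exist (Proposition \ref{prop:limit}).
\item We prove the corrected statement from an arbitrary initialization, with an explicit rate (Theorem \ref{thm:main}). The proof, in Appendix \ref{app:proof}, uses no lemma of \citet{casa} and no result on V-Trace or ReTrace.
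\item We show that neither re-centering nor the ordering of the clipping levels can be omitted when the desired limit is $(Q^{\tp},V^{\tp})$ (Proposition \ref{prop:div}).
\end{enumerate}

\section{Preliminary}

We work in an MDP $(\mathcal S,\mathcal A,p,r,\gamma)$ with finite or countable spaces, bounded rewards and $0<\gamma<1$.
All functions are bounded, and $\|\cdot\|$ is the supremum norm.
Products, quotients and inequalities of functions are pointwise.
For weights $\nu(a|s)$, not necessarily normalized, write
\[
PV(s,a)=\sum_{s'}p(s'|s,a)V(s'),\qquad
\E_\nu[Q](s)=\sum_a\nu(a|s)Q(s,a),\qquad
P_\nu V=\E_\nu[PV].
\]
If $\nu$ is a policy, $V^\nu$ is the unique bounded solution of $V=\E_\nu[r+\gamma PV]$, and $Q^\nu=r+\gamma PV^\nu$.

Fix a target policy $\pi$, a behavior policy $\mu$ and clipping levels $\bar\rho>0$, $\bar c\ge0$. Let
\[
z(s)=\sum_a\min\{\bar\rho\mu(a|s),\pi(a|s)\},\qquad
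\tp=\frac{\min\{\bar\rho\mu,\pi\}}{z},\qquad
\kappa=\min\{\bar c\mu,\pi\}.
\]
We have $z\le1$, and we assume $z>0$, which says only that $\tp$ is defined.

Along a trajectory of $\mu$, put $\rho_k=\min\{\pi_k/\mu_k,\bar\rho\}$ and $c_k=\min\{\pi_k/\mu_k,\bar c\}$, where $\pi_k=\pi(a_k|s_k)$ and $\mu_k=\mu(a_k|s_k)$.
With $\delta_k=r_k+\gamma V(s_{k+1})-Q(s_k,a_k)$, the DR-Trace targets of a pair $(Q,V)$ are
\begin{equation}\label{eq:targets}
\begin{aligned}
\opS(s)&\defeq V(s)+\E\Big[\sum_{k\ge0}\gamma^kc_0\cdots c_{k-1}\,\rho_k\delta_k\ \Big|\ s_0=s\Big],\\
\opT(s,a)&\defeq Q(s,a)+\E\Big[\delta_0+\sum_{k\ge1}\gamma^kc_1\cdots c_{k-1}\,\rho_k\delta_k\ \Big|\ s_0=s,\ a_0=a\Big].
\end{aligned}
\end{equation}
Empty products equal $1$.
Both series converge absolutely, since each clipped weight has conditional mean at most $1$.

CASA represents $Q$ as $A-\E_\pi[A]+V$. Its stop-gradient operators do not affect values, so we omit them.
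The theorem of \citet{casa} states that the iterates of
\begin{equation}\label{eq:printed}
\opU(Q,V)\defeq(\opT-\E_\pi[Q]+\opS,\ \opS)
\end{equation}
converge to $(Q^{\tp},V^{\tp})$.

\section{Methodology}

\subsection{Motivation}

Every pair that CASA can represent satisfies $\E_\pi[Q]=V$.
The claimed limit satisfies $\E_{\tp}[Q]=V$ instead, and in general it cannot satisfy both.

\begin{proposition}\label{prop:limit}
In a finite MDP, suppose that $(Q_n,V_n)\to(Q^{\tp},V^{\tp})$, and that the sequence either consists of iterates of $\opU$ or satisfies $\E_\pi[Q_n]=V_n$ for all $n$.
Then $V^{\tp}=V^\pi$.
This equality fails in an MDP with one state, two actions and $\bar c=\bar\rho=1$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

So the claim fails whether we iterate \eqref{eq:printed} literally or enforce the CASA representation at each step.
The argument of \citet{casa} ends by asserting that $(Q^{\tp},V^{\tp})$ is a fixed point of $\opU$, and this step is incorrect.
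Either the limit or the centering policy has to change.
We cover both choices at once.

\subsection{Formulation}

Let $\nu$ be a policy, and represent $Q$ as $A-\E_\nu[A]+V$.
The update \eqref{eq:printed} assigns $\opT-\E_\pi[Q]$ to $A$ and $\opS$ to $V$.
When $Q$ is rebuilt from these, the term $\E_\pi[Q]$ cancels because it depends only on the state.
The result is
\begin{equation}\label{eq:update}
\opU_\nu(Q,V)\defeq(\opT-\E_\nu[\opT]+\opS,\ \opS).
\end{equation}
Thus $\opU_\pi$ is the update of \citet{casa} with their representation enforced at every step, and $\opU_{\tp}$ is the same update with the advantage centered by $\tp$.
The targets \eqref{eq:targets} are unchanged in both.

\subsection{Joint Convergence of State-Action Values and State Values}

\begin{theorem}\label{thm:main}
Let $\nu$ be a policy with $\nu\ge\kappa$.
For any $(Q_0,V_0)$, the iterates $(Q_n,V_n)=\opU_\nu^{(n)}(Q_0,V_0)$ converge pointwise to $(Q^\nu,V^\nu)$.
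In particular,
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\opU_{\tp}^{(n)}(Q_0,V_0)\to(Q^{\tp},V^{\tp})$ whenever $\bar c\le\bar\rho$;
\item $\opU_{\pi}^{(n)}(Q_0,V_0)\to(Q^{\pi},V^{\pi})$ for all $\bar c$ and $\bar\rho$.
\end{enumerate}
Moreover, with $\eta=1-(1-\gamma)\inf_s z(s)$, we have for $n\ge1$
\begin{equation}\label{eq:rate}
\tfrac13\|Q_n-Q^\nu\|\le\|V_n-V^\nu\|\le\frac{1+\gamma}{1-\gamma}\,\eta^{n-1}\|V_1-V^\nu\|.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

Case (i) has the conclusion announced by \citet{casa}.
The ordering $\bar c\le\bar\rho$ is the standing assumption of the V-Trace analysis that they invoke, and their experiments take $\bar c=\bar\rho$.
Case (ii) describes their own representation.
For that representation, the announced conclusion holds if and only if $V^{\tp}=V^\pi$, and clipping never biases the limit away from the values of $\pi$.

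\section{Behavior of the Iteration on Different Structures}

One might hope to obtain the claimed limit by just writing $\E_{\tp}[Q]$ for $\E_\pi[Q]$ in \eqref{eq:printed}, or to drop the ordering in case (i).
Neither is possible.

\begin{proposition}\label{prop:div}
(i) The iterates of $\opU$ can be unbounded even when $\mu=\pi=\tp$ and $\E_\pi[Q_0]=V_0$.
(ii) The iterates of $\opU_{\tp}$ can be unbounded when $\bar c>\bar\rho$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

Table \ref{tab:summary} collects the outcomes.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
New value of $Q$ & Clipping levels & Outcome\\
\midrule
$\opT-\E_\pi[Q]+\opS$ (as printed) & $\bar c=\bar\rho=1$ & can diverge\\
$\opT-\E_{\tp}[Q]+\opS$ & $\bar c=\bar\rho=1$ & can diverge\\
$\opT-\E_\pi[\opT]+\opS$ & arbitrary & converges to $(Q^\pi,V^\pi)$\\
$\opT-\E_{\tp}[\opT]+\opS$ & $\bar c\le\bar\rho$ & converges to $(Q^{\tp},V^{\tp})$\\
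$\opT-\E_{\tp}[\opT]+\opS$ & $\bar c>\bar\rho$ & can diverge\\
\bottomrule
\end{tabular}
\caption{Ways of combining the DR-Trace targets. The new value of $V$ is always $\opS$.}
\label{tab:summary}
\end{table}

\section{Related Works}

DR-Trace and the question studied here are due to \citet{casa}, who build on doubly robust evaluation \citep{dr} and dueling networks \citep{dueling}.
With all clipping levels equal to $1$, the same two targets appear in ACER \citep{acer}, together with a stochastic dueling network centered by $\pi$.
They are designed there to estimate $(Q^\pi,V^\pi)$, in agreement with case (ii).
The gap between $V^{\tp}$ and $V^\pi$, on which Proposition \ref{prop:limit} rests, is studied by \citet{laser}.

Our proof borrows from several sources.
Reducing a joint recursion to a recursion in one function is how \citet{va} analyze one-step VA-learning.
The nonnegativity of $P_\pi-P_\kappa$ is the key fact in the analysis of ReTrace \citep{retrace}.
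The decomposition $I-\gamma P_\nu=(I-\gamma P_\kappa)-\gamma P_{\nu-\kappa}$ is a regular splitting in the sense of \citet{varga}; see \citet{osvi} for splittings in value iteration.
For $\nu=\tp$ our reduced recursion is V-Trace itself, and $\eta$ is the bound of \citet{impala}.
What we add is the elimination of $Q$ from DR-Trace and a change of variable that makes the remaining recursion nonnegative for every $\nu\ge\kappa$, including $\nu=\pi$.
In a related direction, \citet{daley} prove joint contraction for QV-learning and show that QVMAX lacks its intended fixed point.

\section{Limitation}

Theorem \ref{thm:main} is a correction of the printed theorem, which cannot be proved as it stands.
Like the original, it concerns exact expected updates with $\pi$ and $\mu$ held fixed.
It does not address sampling noise, function approximation or a policy that changes with $A$.
Our counterexamples do not bear on the gradient identities or the experimental results of \citet{casa}.

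\section{Conclusion}

One centered DR-Trace update turns the doubly robust error into a Bellman residual.
This reduces joint convergence to a single nonnegative recursion, and it identifies the limit as the value functions of the centering policy.

\appendix

\section{Proofs}\label{app:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $K=I-\gamma P_\kappa$, $v_n=V_n-V^\nu$ and $u_n=Kv_n$.

\emph{The recursion.}
Multiplying the clipped weights by $\mu$ gives $\mu\rho=z\tp$ and $\mu c=\kappa$.
So conditioning \eqref{eq:targets} on the first transition gives
\begin{equation}\label{eq:first}
\opT=r+\gamma P\opS,\qquad K(\opS-V)=z\,\E_{\tp}[r+\gamma PV-Q].
\end{equation}
Let $n\ge1$. By \eqref{eq:update} and the first identity,
\begin{equation}\label{eq:residual}
r+\gamma PV_n-Q_n=\E_\nu[r+\gamma PV_n]-V_n=\gamma P_\nu v_n-v_n.
\end{equation}
This does not depend on the action, so the second identity becomes $u_{n+1}-u_n=z\,(\gamma P_\nu v_n-v_n)$.
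Substituting $v_n=u_n+\gamma P_\kappa v_n$ in the last term,
\begin{equation}\label{eq:rec}
u_{n+1}=(1-z)\,u_n+z\,\gamma P_{\nu-\kappa}v_n.
\end{equation}

\emph{The inequality.}
Let $w=K\one$, so that $1-\gamma\le w\le1$ and $\gamma P_{\nu-\kappa}\one=w-(1-\gamma)$.
Suppose that $|u_n|\le mw$ for a constant $m$.
Since $K^{-1}=\sum_{k\ge0}(\gamma P_\kappa)^k$ is nonnegative, $|v_n|\le mK^{-1}w=m$.
Since $\nu\ge\kappa$, \eqref{eq:rec} then gives
\begin{equation}\label{eq:ineq}
|u_{n+1}|\le m(1-z)w+mz\big(w-(1-\gamma)\big)=m\big(w-(1-\gamma)z\big)\le\eta\,mw.
\end{equation}
Induction from $m=\frac{1+\gamma}{1-\gamma}\|v_1\|$ proves the second bound in \eqref{eq:rate}.
The first follows from \eqref{eq:residual}, which says $Q_n-Q^\nu=v_n+\gamma Pv_n-\gamma P_\nu v_n$.
This proves convergence whenever $\inf z>0$, and hence in every finite MDP.

\emph{Infinite state spaces with $\inf z=0$.}
By \eqref{eq:ineq}, $u_n$ and $v_n$ are still uniformly bounded.
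Let $\bar u=\limsup|u_n|$ and $\bar v=\limsup|v_n|$.
The reverse Fatou lemma in \eqref{eq:rec}, with $z>0$, gives $\bar u\le\gamma P_{\nu-\kappa}\bar v$.
Hence $\bar v\le\bar u+\gamma P_\kappa\bar v\le\gamma P_\nu\bar v$, so $\bar v=0$.
Then $Q_n\to Q^\nu$ by dominated convergence.

Cases (i) and (ii) follow because $\tp\ge z\tp\ge\kappa$ when $\bar c\le\bar\rho$, and $\pi\ge\kappa$ always.
\end{proof}

\begin{remark}
\citet{casa} also describe DR-Trace as a contraction, and the same computation gives this for $\opU_\nu$ when $\inf z>0$.
For an arbitrary error $(q,v)=(Q-Q^\nu,V-V^\nu)$, put $g=q-v-\gamma Pv+\gamma P_\nu v$.
Then \eqref{eq:rec} acquires the extra term $-z\,\E_{\tp}[g]$, while $g=0$ after the update by \eqref{eq:residual}.
By \eqref{eq:ineq}, the affine map $\opU_\nu$ is therefore an $\eta$-contraction for the norm $\|Kv/w\|+\|g\|/(\eta(1-\gamma))$.
\end{remark}

\section{Counterexamples}\label{app:counter}

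\begin{proof}[Proof of Proposition \ref{prop:limit}]
At $(Q^{\tp},V^{\tp})$ we have $r+\gamma PV-Q=0$, so \eqref{eq:first} gives $\opS=V^{\tp}$ and $\opT=Q^{\tp}$. Thus
\[
\opU(Q^{\tp},V^{\tp})=(Q^{\tp}-\E_\pi[Q^{\tp}]+V^{\tp},\ V^{\tp}).
\]
A limit of iterates of the continuous map $\opU$ is a fixed point, which forces $\E_\pi[Q^{\tp}]=V^{\tp}$.
If instead $\E_\pi[Q_n]=V_n$, the same equality follows by passing to the limit.
It reads $V^{\tp}=\E_\pi[r+\gamma PV^{\tp}]$, so $V^{\tp}=V^\pi$.

Now take one state and two actions, with $r=(1,0)$, $\pi=(\frac12,\frac12)$, $\mu=(\frac34,\frac14)$ and $\bar c=\bar\rho=1$.
Then $\tp=(\frac23,\frac13)$, and
\[
V^{\tp}=\frac{2}{3(1-\gamma)}\ne\frac{1}{2(1-\gamma)}=V^\pi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:div}]
(i) Take one state and one action, with $r=0$, $\gamma=\frac14$ and $\bar c=\bar\rho=1$.
By \eqref{eq:first}, $\opS=\frac43(V-Q)$ and $\opT=\frac13(V-Q)$, so
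\[
\opU(Q,V)=\Big(\frac{5V-8Q}{3},\ \frac{4V-4Q}{3}\Big).
\]
This linear map has eigenvalues $-2$ and $\frac23$.
From $(Q_0,V_0)=(1,1)$ we get $V_1=0$, and hence $V_n=\frac14(-2)^n+\frac34(\frac23)^n$.

(ii) Take $\mathcal S=\mathbb Z/24\mathbb Z$, actions $(+1,-1)$, transitions $s\mapsto s+a$ and $r=0$.
Let $\theta=15^\circ$, $\gamma=\cos\theta$, $\pi=(\frac12,\frac12)$, $\mu=(\frac9{10},\frac1{10})$, $\bar\rho=1$ and $\bar c=5$.
Then $\kappa=\pi$, $z\tp=(\frac12,\frac1{10})$ and $z=\frac35$.
For $\omega=\cos\theta+i\sin\theta$ and $f(s)=\omega^s$,
\[
Kf=(\sin^2\theta)f,\qquad Kf+z\,(\gamma P_{\tp}f-f)=\tfrac25(1-\gamma\bar\omega)f.
\]
Start from $V_0=\operatorname{Re}f$ and $Q_0=V_0+\gamma PV_0-\gamma P_{\tp}V_0$, so that \eqref{eq:residual} also holds at $n=0$.
The derivation of \eqref{eq:rec} did not use $\nu\ge\kappa$, so $KV_{n+1}=KV_n+z\,(\gamma P_{\tp}V_n-V_n)$ for all $n\ge0$.
Hence $V_n=\operatorname{Re}(\lambda^nf)$ with $\lambda=\frac25(1-\gamma\bar\omega)/\sin^2\theta$.
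Since $|1-\gamma\bar\omega|=\sin\theta<0.26$, we have $|\lambda|=2/(5\sin\theta)>1$.
The average of $V_n^2$ over the states is $|\lambda|^{2n}/2$, which tends to infinity.
\end{proof}

\end{document}
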